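# False Discovery Rates in Batched Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentizing within batches makes the batched OLS (BOLS) statistic asymptotically standard normal under any clipped assignment algorithm. This note determines how far that guarantee extends to multiple testing. We compare $K$ treatments with one control over $T$ large batches and apply the Benjamini–Hochberg procedure at level $\alpha\le1/2$ to the one-sided BOLS $p$-values. Without adaptivity, the limiting false discovery rate is at most $\alpha$. With adaptivity, its worst case over algorithms and over $K$ is $\Phi\big((T-4\log(1/\alpha))/\sqrt{5T}\big)+O(T^{-1/2})$. With 25 batches, a single adaptation can turn a nominal 5% into about 88%. Dividing the level by $1+\sqrt{(T-1)(\log K)/\pi}$ always restores control. For a fixed target rate, large $K$ and $T\ge(\log\log K)^9$, the smallest valid divisor has exact order $\sqrt{\min(T,\log K)\log K}$. The lower bounds use purpose-built algorithms, very unequal allocations and very many arms.

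## 1. Introduction

Adaptive experiments are especially attractive when there are many treatments to screen. Zhang, Janson and Murphy (2020) obtain valid tests in such experiments by standardizing each batch separately. Kemper and Rostam-Afschar (2025) allow for heteroskedasticity, and note in their Remark 5(iv) that the construction extends to several treatments. Each treatment then has an asymptotically exact $p$-value. A natural next step is to control the false discovery rate (FDR) with the procedure of Benjamini and Hochberg (1995), henceforth BH, as advocated for multi-arm trials by Wason and Robertson (2021). In a fixed design this is safe for one-sided tests, because a shared control makes the statistics jointly normal with nonnegative correlations (Benjamini and Yekutieli, 2001).

This note shows that the step fails under adaptive assignment, and by how much. Studentization removes the assignment probabilities from the variances of the scores, but not from their correlations. An algorithm therefore still decides which arms are exposed to the control group's sampling error in which batch. With enough arms, it can use this freedom to push the FDR toward one as the number of batches grows. This happens although all hypotheses are true, every statistic is standard normal, and all conditional correlations are nonnegative.

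We give matching upper and lower bounds in the large-batch limit. Theorem 1 finds the worst-case FDR over all algorithms and numbers of arms, up to $O(T^{-1/2})$. Theorem 2 gives an explicit correction for any $K$ and $T$. For fixed $T$ it has order $\sqrt{\log K}$, against order $\log K$ for the Benjamini–Yekutieli correction. Theorem 3 shows that the smaller of these two corrections has the optimal order, for a fixed target FDR, when $K$ is large and $T\ge(\log\log K)^9$. Thus $\log K$ adaptive batches cost as much as arbitrary dependence, up to a constant.

Hommel (1983) and Guo and Rao (2008) show that the logarithmic correction is sharp for arbitrary joint distributions. A recent preprint (arXiv:2612.48850) bounds the FDR when tests are independent given a shared quantity of unspecified distribution. Here the dependence must instead be produced from normal shocks by an assignment rule. In bandit experiments with anytime-valid $p$-values, Jamieson and Jain (2018) and Xu, Wang and Ramdas (2021) give sufficient corrections, of order $\log(1/\alpha)$ for independent arms and, in the latter paper, $\log K$ otherwise.

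For fixed Gaussian models, Dobriban (2026) shows that BH can fail with two-sided tests. Lei (2026) finds a worst-case FDR of order $\alpha\sqrt{\log(1/\alpha)}$ in one-factor models, where the one-sided example uses negative correlations and false hypotheses. We borrow from Finner, Dickhaus and Roters (2007) and Lei (2026) the observation that a small factor loading multiplies far-tail probabilities by a likelihood ratio. Our constructions use adaptivity to attach different likelihood ratios to different parts of the tail.

## 2. Multiple Treatments in Adaptive Experiments

### 2.1 Target

We test $H_k:\Delta_k\le0$ for $k=1,\dots,K$, where $\Delta_k$ is the effect of treatment $k$ relative to a control. The target is the largest limiting FDR that an assignment algorithm can produce. As in Kemper and Rostam-Afschar (2025), the limit holds $K$ and $T$ fixed and lets the batch sizes grow.

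### 2.2 Setting and outcomes

Batch $t=1,\dots,T$ contains $n_t$ units, and $n=\min_t n_t\to\infty$. The potential outcomes are
$$Y_{i,t}(k)=\mu_t+\Delta_k+\varepsilon_{i,t}(k),\qquad k=0,\dots,K,$$
with $\Delta_0=0$. Effects are common across batches, while baselines and variances may vary. Parameters and algorithms may depend on $n$.

### 2.3 Treatment assignment

Let $\mathcal H_{t-1}$ be the information in the earlier batches. Given $\mathcal H_{t-1}$, the units of batch $t$ are assigned independently, to arm $k$ with an $\mathcal H_{t-1}$-measurable probability $\pi_{k,t}$. Let $\mathcal G_t$ add these assignments to $\mathcal H_{t-1}$, and let $N_{k,t}$ be the resulting arm sizes.

### 2.4 Treatment effects

The difference in means $\hat\Delta_{k,t}=\bar Y_{k,t}-\bar Y_{0,t}$ has conditional variance $v_{k,t}=\sigma_{k,t}^2/N_{k,t}+\sigma_{0,t}^2/N_{0,t}$. Let $\eta_{k,t}$ be the standardized error of $\bar Y_{k,t}$, and let $-\xi_t$ be that of $\bar Y_{0,t}$. The centered score is
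$$z_{k,t}=\frac{\hat\Delta_{k,t}-\Delta_k}{\sqrt{v_{k,t}}}=\lambda_{k,t}\,\xi_t+\sqrt{1-\lambda_{k,t}^2}\;\eta_{k,t},\qquad \lambda_{k,t}=\sqrt{\frac{\sigma_{0,t}^2/N_{0,t}}{v_{k,t}}}. \tag{1}$$
We call $\lambda_{k,t}$ a *loading*. In large batches, the algorithm can set it anywhere in $(0,1)$ through the ratio $\pi_{k,t}/\pi_{0,t}$.

## 3. Inference

### 3.1 The BOLS statistics and the BH procedure

Write $\bar\Phi=1-\Phi$ for the standard normal tail. With estimated variances $\hat v_{k,t}$, the BOLS statistics and $p$-values are
$$\hat Z_k=\frac1{\sqrt T}\sum_{t=1}^T\frac{\hat\Delta_{k,t}}{\sqrt{\hat v_{k,t}}},\qquad p_k=\bar\Phi(\hat Z_k).$$
Throughout, $0<\alpha\le1/2$ and $L=\log(1/\alpha)$. BH rejects the $R$ hypotheses with the smallest $p$-values, where
$$R=\max\{r\ge0:\#\{k:p_k\le r\alpha/K\}\ge r\}.$$
The false discovery proportion (FDP) is the number of true hypotheses rejected, divided by $\max(R,1)$. Its mean is the FDR. When all hypotheses are true, the FDR equals $P(R\ge1)$, the rejection probability of the global test of Simes (1986).

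We use two results of Benjamini and Yekutieli (2001, Theorems 1.2 and 1.3 and Section 3.1).

- **(BY1)** For one-sided $p$-values from a multivariate normal vector with nonnegative correlations, the FDR is at most $\alpha$.
- **(BY2)** If $P(p_k\le u)\le u$ for all $u$ and all true $H_k$, then the FDR is at most $\alpha h_K$ under any dependence, where $h_K=\sum_{r=1}^K1/r$.

### 3.2 Asymptotic theory

We impose the conditions of Kemper and Rostam-Afschar (2025) on every arm.

**Assumption 1 (Exogeneity).** Given $\mathcal H_{t-1}$, the potential outcomes in batch $t$ are independent across units and independent of the assignments.

**Assumption 2 (Moments).** Given $\mathcal H_{t-1}$, the errors have mean zero, nonrandom variances $\sigma_{k,t}^2$ bounded away from zero and infinity, and uniformly bounded absolute moments of some order $2+\delta>2$.

**Assumption 3 (Clipping).** For some $\kappa>0$, $P(\min_{k,t}\pi_{k,t}\ge\kappa)\to1$.

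**Assumption 4 (Variance estimation).** $\hat\sigma_{k,t}^2/\sigma_{k,t}^2\to1$ in probability.

Define the worst-case FDR as
$$F(K,T,\alpha)=\sup\ \limsup_{n\to\infty}\ \mathrm{FDR}.$$
The supremum runs over all sequences of experiments satisfying Assumptions 1–4, each with its own constants. In particular, $\kappa$ may be small. For independent standard normal $\xi_t$, let
$$W_T=\frac12\sum_{t=1}^T\max(\xi_t,0)^2,\qquad W_0=0.$$

**Theorem 1 (Worst case over the number of treatments).** *There is a universal constant $C$ such that, for all $T\ge1$ and $\alpha\le1/2$,*
$$P(W_{T-1}>L)\ \le\ \liminf_{K\to\infty}F(K,T,\alpha)\ \le\ \sup_KF(K,T,\alpha)\ \le\ P(W_{T-1}>L)+\frac C{\sqrt T}.$$
*Consequently, uniformly in $\alpha\le1/2$,*
$$\sup_KF(K,T,\alpha)=\Phi\!\left(\frac{T-4\log(1/\alpha)}{\sqrt{5T}}\right)+O(T^{-1/2}). \tag{2}$$
*The lower bound holds with i.i.d. standard normal outcomes and algorithms that adapt only once, after the first batch.*

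**Intuition of the proof.** An arm whose scores average a large value $a$ will typically have scored about $a$ in the first batch. Give the arms with such a first score the loadings $\theta_t/a$ afterwards. Given the control shocks, this multiplies the number of arms that finish near $a$ by about $\exp(\theta\cdot\xi-|\theta|^2/2)$. BH rejects if the multiplier exceeds $1/\alpha$ at some point of the tail. Since different values of $a$ can be given different vectors $\theta\ge0$, BH in effect maximizes over $\theta$.

**Theorem 2 (A valid correction).** *For all $K$, $T$ and $\alpha\le1/2$,*
$$F(K,T,\alpha)\le\alpha\,\min\left\{h_K,\ 1+\sqrt{\frac{(T-1)\log K}{\pi}}\right\}. \tag{3}$$

**Theorem 3 (Sharpness of the correction).** *For every $q\in(0,1)$ there are constants $C_q$ and $K_q$ such that $F(K,T,\alpha)>q$ whenever*
$$K\ge K_q,\qquad T\ge(\log\log K)^9,\qquad \frac{C_q}{\sqrt{\min(T,\log K)\,\log K}}\le\alpha\le\frac12 .$$
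*This bound also holds with i.i.d. standard normal outcomes.*

**Intuition of the proofs.** The relevant tail has length of order $\sqrt{\log K}$, and the last batch blurs it on the scale $1/\sqrt T$. This leaves about $\sqrt{T\log K}$ distinguishable thresholds, each offering a chance of order $\alpha$ for a false rejection. To realize these chances with only one control shock per batch, the algorithm runs a tournament among regions of the tail. The regions are wide at first and narrow as the arms' final scores become more predictable.

The proofs are in Appendices A–D.

### 3.3 From error rates to correction factors

For a target $q\le1/2$, let $c_q(K,T)$ be the infimum of all $c\ge1$ such that $F(K,T,\alpha)\le q$ for every $\alpha\le q/c$. Write $\asymp_q$ for equality up to factors that depend only on $q$.

**Corollary 1 (Smallest valid divisor).** *Fix $q\in(0,1/2]$.*

*(i) For $K$ sufficiently large and $T\ge(\log\log K)^9$,*
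$$c_q(K,T)\asymp_q\sqrt{\min(T,\log K)\,\log K}.$$

*(ii) For $T$ sufficiently large,*
$$\sup_Kc_q(K,T)\asymp_q\exp\left\{\frac T4+\frac{\sqrt{5T}}4\,\Phi^{-1}(1-q)\right\}.$$

Part (i) combines Theorems 2 and 3. For part (ii), set $L$ equal to the displayed exponent plus a constant $s$. The leading term of (2) becomes $q-(b_q+o(1))\,s/\sqrt T$ with $b_q>0$. For large $|s|$, this change outweighs the remainder in (2). Since the leading term decreases in $L$, both bounds follow.

**Remark 1 (Two treatments and two batches).** BH already fails when $K=T=2$. Consider the Gaussian model of Appendix A with zero effects. Zero loadings give independent $p$-values and an FDR of exactly $\alpha$. Suppose both first-batch scores equal $y$, and let $A_r=P(p_1\le r\alpha/2\mid z_{1,1}=y)$. With zero second-batch loadings, BH rejects with conditional probability $2A_1+A_2^2-2A_1A_2$. As both loadings tend to one, this probability tends to $A_2$, a gain of $(1-A_2)(A_2-2A_1)$. The gain is positive for very negative $y$, because $A_1/A_2\to0$. Using loadings near one only on a small neighborhood of such a point $(y,y)$ gives $F(2,2,\alpha)>\alpha$.

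**Remark 2 (Two-sided tests).** A two-sided $p$-value is at most $2p_k$. Our lower bounds use zero effects, so they also hold for two-sided BH at level $2\alpha$.

### 3.4 Two arms and many outcomes

The same problem arises in a two-arm experiment that records $K$ outcomes per unit and computes one BOLS statistic for each. There it is caused by heteroskedasticity, in the form of different error covariance matrices $\Sigma_1$ and $\Sigma_0$ in the two arms.

**Proposition 1.** *Let Assumptions 1–4 hold for the outcome vectors, with conditional covariance matrices $\Sigma_1$ and $\Sigma_0$ in every batch. Let all $K$ effects be zero.*

*(i) If $\Sigma_1=\Sigma_0$ is positive definite with nonnegative entries, the limiting FDR is at most $\alpha$ under every algorithm.*

*(ii) Let the errors be Gaussian with $\Sigma_1=I$ and $\Sigma_0=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, for any fixed $\rho\in(0,1)$. As $K\to\infty$, the supremum of the limiting FDR over algorithms is at least $1-\Phi(\sqrt{2L})^T-o(1)$.*

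The bound in (ii) tends to one as $T$ grows. The proof is in Appendix E.

### 3.5 Feasible implementation

To obtain a limiting FDR of at most $q$ with $K$ treatments, run BH at level $q$ divided by the minimum in (3). This requires no knowledge of the algorithm. The Bonferroni and Holm procedures need no adjustment, because they use only marginal distributions.

## 4. Numerical Illustration

Conditioning on the number of positive shocks gives
$$P(W_{T-1}>L)=2^{-(T-1)}\sum_{j=1}^{T-1}\binom{T-1}{j}P(\chi^2_j>2L).$$
The table evaluates this formula and the divisor in (3). No simulation is involved.

| Number of batches $T$ | 5 | 10 | 25 |
|---|---|---|---|
| Lower bound on $\sup_KF(K,T,0.05)$ | 0.06 | 0.27 | 0.88 |
| Sufficient divisor for $K=100$ | 3.42 | 4.63 | 5.19 |

The Benjamini–Yekutieli divisor for $K=100$ is 5.19. With a pilot and one follow-up batch, Theorem 2 lowers it to 2.21.

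## 5. Conclusion

Batchwise studentization makes each comparison valid, but it does not preserve the positive dependence on which BH relies. We have found the order of the necessary correction for an unrestricted number of arms and large $T$, and for large $K$ with $T\ge(\log\log K)^9$. The transition between these regimes remains open. The constructions behind Theorems 1 and 3 need far more arms than any practical experiment has. They limit what can be guaranteed for all clipped algorithms, and they do not describe the FDR under Thompson sampling or $\varepsilon$-greedy assignment.

## Appendix A. Reduction to a Gaussian model

### A.1 Setup

A *Gaussian design* consists of a filtration $\mathcal F_0,\dots,\mathcal F_T$ and the following objects.

- The shock vector $(\xi_t,\eta_{1,t},\dots,\eta_{K,t})$ is standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
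- The loadings $\lambda_{k,t}\in[0,1)$ are $\mathcal F_{t-1}$-measurable.
- The drifts $d_k\in[-\infty,\infty]$ are $\mathcal F_{T-1}$-measurable, with $d_k\le0$ on a nonrandom set of true hypotheses.

Define $z_{k,t}$ from the shocks and loadings as in (1), and put
$$S_k(t)=\sum_{s\le t}z_{k,s},\qquad Z_k=S_k(T)/\sqrt T,\qquad p_k=\bar\Phi(Z_k+d_k).$$
Each $z_{k,t}$ is standard normal and independent of $\mathcal F_{t-1}$, so $Z_k\sim N(0,1)$. Limits of this kind are standard (Hirano and Porter, 2025). We prove the version we need.

**Lemma 1.** *(i) $F(K,T,\alpha)$ is at most the supremum of the FDR over Gaussian designs.*

*(ii) $F(K,T,\alpha)\ge P(R\ge1)$ for every Gaussian design with zero drifts whose loadings are Borel functions of earlier shocks.*

*Proof.* (i) Take a sequence of experiments. Define shocks and loadings by (1), and set $d_k=T^{-1/2}\Delta_k\sum_tv_{k,t}^{-1/2}$. With probability tending to one, all $N_{k,t}\ge\kappa n_t/2$, and the loadings then lie in a fixed compact subset of $(0,1)$.

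Pass to a subsequence along which the FDR tends to its limit superior and the set of true hypotheses is constant. By tightness, we may also assume that shocks, loadings and drifts converge jointly in distribution, with the drifts in $[-\infty,\infty]$.

By Lyapunov's theorem, the characteristic function of the batch-$t$ shocks given $\mathcal G_t$ converges in probability to the standard normal one. The earlier shocks, the loadings up to batch $t$ and, for $t=T$, the drifts are $\mathcal G_t$-measurable. Let their limits generate $\mathcal F_{t-1}$. The limiting batch-$t$ shocks are then standard normal and independent of $\mathcal F_{t-1}$, so the limit is a Gaussian design.

Assumption 4 gives $\hat Z_k=Z_k+o_p(1)+d_k(1+o_p(1))$, so the $p$-values converge jointly. Given $\mathcal F_{T-1}$, each limiting $p$-value is either continuously distributed or equal to 0 or 1. Almost surely, therefore, none equals a threshold $r\alpha/K$ with $1\le r\le K$. The FDP is bounded and is continuous away from these thresholds, so the FDR converges.

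(ii) Let all outcomes be i.i.d. $N(0,1)$. The shocks are then observable, and they are exactly standard normal given $\mathcal G_t$ when no arm is empty. Truncate the prescribed functions of earlier shocks to $[\epsilon,1-\epsilon]$, call the results $f_{k,t}$, and assign with
$$\pi_{k,t}/\pi_{0,t}=f_{k,t}^2/(1-f_{k,t}^2).$$
Assumptions 1–4 hold with sample variances, and the realized loadings are $f_{k,t}+o_p(1)$. Letting $n\to\infty$ and then $\epsilon\to0$, the statistics converge in distribution to those of the given design. The rejection probability converges as in (i). ∎

### A.2 Two Gaussian lemmas

Integrating $\phi(y+d)=\phi(y)e^{-yd-d^2/2}$ over $y\ge x$ gives
$$\bar\Phi(x+d)\le e^{-xd-d^2/2}\,\bar\Phi(x),\qquad d\ge0. \tag{4}$$

Write $\xi=(\xi_1,\dots,\xi_T)$. In the constructions below, the shocks generate the filtration. For loadings $\Lambda_t\in[0,1)$ that are functions of $\xi$ alone, define
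$$\tilde S(t)=\sum_{s\le t}\Big(\Lambda_s\xi_s+\sqrt{1-\Lambda_s^2}\,\eta_{1,s}\Big),\qquad m=\sum_t\Lambda_t\xi_t,\qquad u=\sum_t\Lambda_t^2 .$$

**Lemma 2.** *Given $\xi$, the density of $\tilde S(T)$ at $aT$, divided by the $N(0,T)$ density there, is at least*
$$\exp\left\{am-\frac{a^2u}2-\frac{(au-m)^2}{2(T-u)}\right\}. \tag{5}$$
*Take any $\tau$ batches, and let $m'$ and $u'$ be their contributions to $m$ and $u$. Given $\xi$ and $\tilde S(T)=aT$, the sum of their increments is normal with variance at most $\tau$ and mean*
$$a\tau+(m'-au')+\frac{\tau-u'}{T-u}(au-m). \tag{6}$$

*Proof.* Given $\xi$, the increments are independent normals and $\tilde S(T)\sim N(m,T-u)$. Substituting $aT-m=a(T-u)+(au-m)$ shows that the density ratio is (5) times $\sqrt{T/(T-u)}$. Gaussian conditioning gives the mean $m'+(\tau-u')(aT-m)/(T-u)$, which equals (6), and it does not increase the variance. ∎

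**Lemma 3.** *Suppose the drifts are zero and $Z_1,\dots,Z_K$ are i.i.d. given $\xi$. If $P(Z_1\ge x\mid\xi)\ge(1+\epsilon)\bar\Phi(x)/\alpha$ for some $x$ and $\epsilon>0$, both of which may depend on $\xi$, then*
$$P(R=0\mid\xi)\le\frac{1+\epsilon}{\epsilon^2K\bar\Phi(x)}.$$

*Proof.* The count $B=\#\{k:Z_k\ge x\}$ is conditionally binomial with mean $\mu\ge(1+\epsilon)K\bar\Phi(x)/\alpha$. If $B\ge\mu/(1+\epsilon)$, then $B\ge1$ and $B$ of the $p$-values are at most $\bar\Phi(x)\le B\alpha/K$. Hence $R\ge1$. By Chebyshev's inequality, the opposite event has probability at most $(1+\epsilon)^2/(\epsilon^2\mu)$. ∎

## Appendix B. Proof of Theorem 1

The case $T=1$ is trivial, so let $T\ge2$. The letter $C$ denotes universal constants.

### B.1 Lower bound

Fix vectors $\theta^1,\dots,\theta^I\in[0,\infty)^T$ with first coordinate zero, and a large number $A$. Set all first-batch loadings to zero. For $t\ge2$, set
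$$\lambda_{k,t}=\frac{\theta^i_t}{iA}\quad\text{if}\quad z_{k,1}\in\big[(i-\tfrac12)A,\ (i+\tfrac12)A\big),$$
and $\lambda_{k,t}=0$ if $z_{k,1}$ lies in none of these $I$ windows. Given $\xi$, the $Z_k$ are i.i.d.

Fix $\xi$ and $i$, and apply Lemma 2 with $\Lambda_t=\theta_t^i/(iA)$. As $A\to\infty$, uniformly over $a\in[iA,iA+1]$,
$$am\to\theta^i\cdot\xi,\qquad a^2u\to|\theta^i|^2,\qquad au-m\to0 .$$
Given $\tilde S(T)=aT$, the first increment has mean $iA+O(1)$ by (6), and variance at most one. It therefore lies in window $i$ with probability tending to one. On that event, $S_1=\tilde S$.

Put $x=iA\sqrt T$. By (4), the $N(0,T)$ probability of $[iAT,(iA+1)T]$ is $(1-o(1))\bar\Phi(x)$. Integrating (5) over this interval gives
$$\liminf_{A\to\infty}\frac{P(Z_1\ge x\mid\xi)}{\bar\Phi(x)}\ge\exp\big(\theta^i\cdot\xi-|\theta^i|^2/2\big).$$

Let $E_A$ be the set of $\xi$ for which the ratio on the left exceeds $1/\alpha$ for some $i$. It does not depend on $K$. Lemmas 1 and 3 give $\liminf_KF(K,T,\alpha)\ge P(E_A)$. Letting $A\to\infty$ and using Fatou's lemma,
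$$\liminf_KF(K,T,\alpha)\ge P\Big(\max_i\big\{\theta^i\cdot\xi-|\theta^i|^2/2\big\}>L\Big).$$
Finally, let the vectors exhaust a countable dense set. The maximum increases to $\frac12\sum_{t\ge2}\max(\xi_t,0)^2$, which has the law of $W_{T-1}$.

### B.2 Upper bound: negligible terms

The summands of $W_T$ have mean $1/4$ and variance $5/16$. By the Berry–Esseen theorem, for both $W=W_T$ and $W=W_{T-1}$,
$$\sup_y\left|P(W>y)-\Phi\!\left(\frac{T-4y}{\sqrt{5T}}\right)\right|\le\frac C{\sqrt T}. \tag{7}$$
The upper bound is therefore trivial if $L\le T/8$. Assume $L>T/8$, and take any Gaussian design.

Let $x_r=\bar\Phi^{-1}(r\alpha/K)$ and $B_r=\#\{k:Z_k\ge x_r\}$, so that $EB_r=r\alpha$. True hypotheses have $d_k\le0$, so at most $B_R$ of them are rejected. Rounding $R$ up to a power of two gives
$$\mathrm{FDP}\le\min\big\{1,\ 2\max_rB_r/r\big\}, \tag{8}$$
where from now on $r$ ranges over the powers of two in $[1,2K)$.

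Call $r$ *exceptional* if $r\alpha<T^3$ or $x_r<3T^3$. Since $\bar\Phi(x)\ge e^{-x^2}$ for $x\ge2$, there are at most $C(L+T^6)$ exceptional values. They contribute at most $C\alpha(L+T^6)\le C/\sqrt T$ to the mean of (8).

For the other $r$, write $B_r=B_r'+B_r''$, where $B_r''$ counts only arms with $z_{k,t}\ge2T^2$ in every batch. Given $Z_k=x\ge x_r$, each $z_{k,t}$ is normal with variance below one. Its mean $x/\sqrt T$ exceeds $2T^2$ by at least $x_r/(3\sqrt T)$. Hence
$$EB_r'/r\le\alpha Te^{-x_r^2/(18T)}\le\alpha T\,(r\alpha/K)^{1/(18T)} .$$
Because $r\alpha/K<1$, these bounds form a geometric series with sum at most $C\alpha T^2\le C/\sqrt T$.

### B.3 Upper bound: the effect of one batch

Given $\mathcal F_{t-1}$ and $\xi_t=y$, the scores $z_{k,t}$ are independent across $k$. A score with loading $\lambda$ has law $N(\lambda y,1-\lambda^2)$. Its log density ratio to $N(0,1)$ at $z$ is
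$$\frac{y^2}2-\frac{(y-\lambda z)^2}{2(1-\lambda^2)}-\frac12\log(1-\lambda^2)\ \le\ \frac{y^2}2+\frac{\lambda^2-(y-\lambda z)^2}{2(1-\lambda^2)} .$$

Let $z\ge2T^2$. If $y\le0$, then $(y-\lambda z)^2\ge y^2+\lambda^2$, and the right side is at most zero. If $0<y\le T$, the last fraction is positive only when $\lambda<y/(z-1)\le1/T$, and it is then at most $1/T$. So whenever $\xi_t\le T$, the density ratio on $[2T^2,\infty)$ is at most
$$\Gamma_t=\exp\{\max(\xi_t,0)^2/2+1/T\}\ge1,$$
whatever the loading.

### B.4 Upper bound: aggregation over batches

Fix a non-exceptional $r$ and let $U_t=E[B_r''\mid\mathcal F_t]$. Each arm's future scores are i.i.d. standard normal given $\mathcal F_t$. Therefore
$$U_t=\sum_kg_t(z_{k,1},\dots,z_{k,t}),$$
where $0\le g_t\le1$. The function $g_t$ vanishes unless its last argument is at least $2T^2$. Integrating that argument against $N(0,1)$ gives $g_{t-1}$. By B.3,
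$$E[U_t\mid\mathcal F_{t-1},\xi_t]\le\Gamma_tU_{t-1}\quad\text{on }\{\xi_t\le T\}.$$

Put $D_{t,r}=U_t-E[U_t\mid\mathcal F_{t-1},\xi_t]$. The summands of $U_t$ are conditionally independent and lie in $[0,1]$, so $ED_{t,r}^2\le EU_t=r\alpha$. Iterating from $U_0=r\alpha$ shows that, on $\{\max_t\xi_t\le T\}$,
$$\frac{B_r''}r\le\alpha e^{1+W_T}(1+V),\qquad V=\sum_{r\text{ non-exceptional}}\ \sum_{t=1}^T\frac{|D_{t,r}|}{r\alpha}.$$

Since $r\alpha\ge T^3$, we have $EV\le T\sum_r(r\alpha)^{-1/2}\le C/\sqrt T$. Thus $V\le1$ and $\max_t\xi_t\le T$ outside an event of probability at most $C/\sqrt T$. Combining this with B.2 and $4e<e^3$ gives
$$\mathrm{FDR}\le E\min\{1,e^{3+W_T-L}\}+\frac C{\sqrt T}=\int_0^\infty e^{-s}P(W_T>L-3-s)\,ds+\frac C{\sqrt T}.$$

The normal approximation in (7) is Lipschitz in $y$ with constant at most $1/\sqrt T$. The integral is therefore at most $P(W_{T-1}>L)+C/\sqrt T$. Lemma 1 yields the upper bound, and (7) yields (2). ∎

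## Appendix C. Proof of Theorem 2

By Lemma 1, it suffices to treat Gaussian designs. The bound $\alpha h_K$ is (BY2). For the other bound, we apply the Benjamini–Yekutieli argument to the last batch only, conditioning on regression residuals as in Fithian and Lei (2022).

### C.1 Conditioning on the earlier batches

Let $Z_k'=S_k(T-1)/\sqrt T$. With $x_r=\bar\Phi^{-1}(r\alpha/K)$ for $r=1,\dots,K$, define
$$\psi(y)=\max_{1\le r\le K}\frac{\bar\Phi\big(\sqrt T(x_r-y)\big)}{\bar\Phi(x_r)} .$$

Fix a true hypothesis $k$. Condition on $\mathcal F_{T-1}$ and on the residuals $z_{l,T}-\lambda_{l,T}\lambda_{k,T}z_{k,T}$ for $l\ne k$. The score $z_{k,T}$ remains standard normal. Every $p$-value is a nonincreasing function of it, so $R$ is nondecreasing.

Consider the values of $z_{k,T}$ at which $H_k$ is rejected. If there are any, let $r$ be the smallest value of $R$ among them, attained at $z^*$. Every rejecting value $z$ then has $p_k\le r\alpha/K$. For $z\ge z^*$, this holds because $p_k$ is nonincreasing. For $z<z^*$, it holds because $R=r$ there.

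Rejection thus implies $R\ge r$ and, since $d_k\le0$, also $Z_k\ge x_r$. The conditional contribution of $H_k$ to the FDR is at most
$$\frac{\bar\Phi\big(\sqrt T(x_r-Z_k')\big)}r\le\frac\alpha K\,\psi(Z_k').$$
Summing over $k$ gives $\mathrm{FDR}\le\alpha E\psi(Z_1')$. For $T=1$, this equals $\alpha$.

### C.2 The envelope integral

Let $T\ge2$, and let $f_r$ be the density of $Z_1'$ given $Z_1\ge x_r$. Bayes' rule gives
$$E\psi(Z_1')=\int\max_rf_r(y)\,dy,$$
an integral of the kind studied by Shtarkov (1987). With $\gamma=1-1/T$, the law of $Z_1'$ given $Z_1=x$ is $N(\gamma x,\gamma/T)$.

Let $U$ be uniform on $(0,1)$. Then $X_r=\bar\Phi^{-1}(Ur\alpha/K)$ has the law of $Z_1$ given $Z_1\ge x_r$. Hence $f_r$ is the average over $U$ of the $N(\gamma X_r,\gamma/T)$ density. All $X_r$ lie in $[X_K,X_1]$. Since $X_K\ge0$ and $\bar\Phi(X_1)/\bar\Phi(X_K)=1/K$, inequality (4) gives $X_1-X_K\le\sqrt{2\log K}$.

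The upper envelope of normal densities with standard deviation $s$ and means in an interval of length $D$ has integral $1+D/(s\sqrt{2\pi})$. Moving the maximum inside the average over $U$, we obtain
$$E\psi(Z_1')\le1+\frac{\gamma\sqrt{2\log K}}{\sqrt{2\pi\gamma/T}}=1+\sqrt{\frac{(T-1)\log K}\pi}. \qquad ∎$$

## Appendix D. Proof of Theorem 3

We construct a Gaussian design with zero drifts and apply Lemma 1(ii). We first choose a large integer $j_0$ depending only on $q$, and then take $K$ large. All inequalities below are understood under these choices.

### D.1 Setup

Let $\nu=\lceil4T/\log K\rceil$. Counting backward from the end, merge batches into blocks of $\nu$. Hold loadings constant within blocks and divide all sums by $\sqrt\nu$. Each block then acts as one batch, and the new horizon $T/\nu$ satisfies
$$\min\{T,\tfrac18\log K\}\le T/\nu\le\tfrac14\log K .$$
The new horizon need not be an integer. This is harmless: the incomplete first block will have zero loadings, so it adds an independent centered normal term and Lemma 2 is unchanged.

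Rename $T/\nu$ as $T$ and put $M=\frac12\sqrt{T\log K}$. It suffices to show that $P(R\ge1)>q$ when
$$(\log\log K)^9\le T\le\tfrac14\log K$$
and $\alpha M$ exceeds a constant depending on $q$. Note that $T\le M\le\log K$.

Let $J$ be the largest integer with $J^22^J\le M$. Then $j_0<J\le2\log\log K$, and so $T\ge2J^8$.

### D.2 The windows

We define half-open intervals, called windows, of levels $j_0,\dots,J$. A level-$j_0$ window is a *leaf* and has length $2j_0^6$. For $j>j_0$, a level-$j$ window consists of two adjacent level-$(j-1)$ windows, its children, together with a margin of length $j^6$ at each end.

A level-$J$ window is a *root*. Its length is
$$2^J\sum_{j=j_0}^J2^{1-j}j^6\le2^J,$$
so we can place $J^2$ disjoint roots in $[M,2M)$.

Regard a leaf as its own level-$j_0$ ancestor. The midpoint of a leaf is then at distance at least $j^6$ from both ends of its level-$j$ ancestor. To each window attach the number $a_0\ge1$ given by the left endpoint of its root divided by $T$.

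### D.3 The tournament

All roots are initially *alive*. The design runs consecutive stages $j=J-1,\dots,j_0$, the last of which ends at time $T$. Stage $j$ has $4(j+1)^2$ slots of $j^5$ batches each. The time remaining at its start is
$$\tau_j=\sum_{i=j_0}^j4(i+1)^2i^5\le j^8\le T/2 .$$
Loadings are zero unless specified below.

At the start of stage $j$, place arm $k$ in the level-$j$ window, if any, that contains its extrapolated final sum
$$\frac{T}{T-\tau_j}\,S_k(T-\tau_j).$$
Give one slot to each child of a live level-$(j+1)$ window. If there are too few slots, abandon the tournament.

Put $\theta_j=j^{-2}$ and $g_j=2(j+1)^2/j^2$. During a window's slot, the arms placed in it receive loading $\theta_j/a_0$. Let $\ell$ be the running sum of $\theta_j\xi_t-\theta_j^2/2$ within the slot. Once $\ell\ge\log g_j$, stop updating $\ell$ and set the loadings to zero for the rest of the slot. The window is alive if the final value satisfies
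$$\log g_j\le\ell\le\log g_j+j^{-3/2}. \tag{9}$$

These loadings depend only on earlier shocks. The schedule of slots and the set of live windows depend only on $\xi$. Hence the $Z_k$ are i.i.d. given $\xi$.

### D.4 Some leaf survives

Let $s_j$ be the probability of (9) in one slot. Under a measure $\tilde P$ that gives the control shocks in the slot mean $\theta_j$, Wald's likelihood-ratio identity reads
$$s_j=\tilde E\big[e^{-\ell}\,\mathbf 1\{(9)\text{ holds}\}\big].$$

Under $\tilde P$, the sum of all $j^5$ increments is $N(j/2,j)$. Each increment exceeds $j^{-3/2}$ with probability at most $\bar\Phi(\sqrt j/2)$. Event (9) holds if the full sum reaches $\log g_j$ and no increment exceeds $j^{-3/2}$. Its $\tilde P$-probability is therefore at least
$$1-\Phi\!\left(\frac{\log g_j-j/2}{\sqrt j}\right)-j^5\,\bar\Phi(\sqrt j/2)\ge1-j^{-3/2}.$$
It follows that $1-2j^{-3/2}\le g_js_j\le1$.

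Let $X_j$ be the number of live level-$j$ windows. If the tournament is abandoned, continue this process with auxiliary independent trials. Different slots use different shocks. Thus $X_J=J^2$ and, given the earlier stages, $X_j$ is binomial with parameters $2X_{j+1}$ and $s_j$. Its mean is
$$\mu_j=j^2\prod_{i=j}^{J-1}g_is_i\in[j^2/2,\ j^2].$$

As $j$ decreases, $X_j/\mu_j$ is a martingale starting at one. Its increment at level $j$ has variance at most $1/\mu_j\le2/j^2$. By Kolmogorov's maximal inequality for martingales,
$$P\big(0<X_j<2j^2\text{ for all }j\big)\ge1-\frac2{j_0-1}. \tag{10}$$
On this event the slots always suffice, and some leaf is alive.

### D.5 A live leaf forces a rejection

Fix $\xi$ for which some leaf is alive, and let $b$ be its midpoint. Let $\Lambda_t$ be the loadings of an arm that is placed in this leaf's ancestor at every stage. They are functions of $\xi$, so Lemma 2 applies. Summing (9) over the stages gives
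$$a_0m-\frac{a_0^2u}2\ge\log G,\qquad G=\prod_{j=j_0}^{J-1}g_j=\frac{2^JJ^2}{2^{j_0}j_0^2}\ge\frac M{2^{j_0+3}j_0^2}. \tag{11}$$
The last inequality uses the maximality of $J$.

Stage $j$ contributes at most $\theta_j^2j^5=j$ to $a_0^2u$. By (9), it contributes between $0$ and $\log g_j+1+j/2\le j$ to $a_0m$. Let $m_j$ and $u_j$ be the contributions of the last $\tau_j$ batches to $m$ and $u$. Then $a_0m_j$ and $a_0^2u_j$ lie in $[0,j^2]$, while $a_0m$ and $a_0^2u$ lie in $[0,J^2]$.

Take any $a$ with $aT\in[b,b+1]$. This interval lies in the root, so
$$1\le a/a_0\le1+2^J/M\le1+J^{-2}.$$
Consequently,
$$|m_j-au_j|\le2j^2,\qquad|m-au|\le2J^2,\qquad T-u\ge J^8 . \tag{12}$$
Replacing $a_0$ by $a$ lowers $a_0m-a_0^2u/2$ by at most $3/2$. By (12), the last term in the exponent of (5) is at most $1/2$. The density ratio in Lemma 2 is therefore at least $e^{-2}G$.

Next we show that arm 1 is likely to receive the loadings $\Lambda_t$. Condition also on $\tilde S(T)=aT$. The extrapolation error at stage $j$ is
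$$\frac{T\,\tilde S(T-\tau_j)}{T-\tau_j}-aT=-\frac T{T-\tau_j}\Big\{\tilde S(T)-\tilde S(T-\tau_j)-a\tau_j\Big\}.$$
By (6) and (12), the expression in braces has variance at most $j^8$, and its mean is at most $2j^2+2j^8J^{-6}\le4j^2$ in absolute value. Since $T/(T-\tau_j)\le2$, the error has second moment at most $5j^8$. Its absolute value thus reaches $j^6-1$ with probability at most $j^{-2}$.

Summing over $j$, with conditional probability at least $1/2$ every extrapolated value lies in the corresponding ancestor of the leaf. On that event $S_1=\tilde S$, by induction over the stages. Indeed, if the two paths agree at the start of a stage, arm 1 is placed in the ancestor and receives the loadings $\Lambda_t$ throughout that stage.

Put $x=b/\sqrt T$. Since $b\ge T$, inequality (4) shows that the $N(0,T)$ probability of $[b,b+1]$ is at least $(1-e^{-1})\bar\Phi(x)$. Integrating over this interval gives
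$$P(Z_1\ge x\mid\xi)\ge\tfrac12e^{-2}(1-e^{-1})\,G\,\bar\Phi(x)\ge G\,\bar\Phi(x)/25 .$$

If $\alpha M\ge50\cdot2^{j_0+3}j_0^2$, the right side is at least $2\bar\Phi(x)/\alpha$ by (11). Also $x\le2M/\sqrt T=\sqrt{\log K}$. Lemma 3 and (10) now yield
$$P(R\ge1)\ge1-\frac2{j_0-1}-\frac2{K\bar\Phi(\sqrt{\log K})}.$$
This exceeds $q$ when $j_0$, and then $K$, are large enough. ∎

## Appendix E. Proof of Proposition 1

(i) Given $\mathcal G_t$, the covariance matrix of the $K$ scores is the correlation matrix of $\Sigma_1$, whatever the allocation. The conditional central limit argument of Lemma 1 makes the score vectors asymptotically i.i.d. normal across batches. The BOLS vector is therefore asymptotically normal with nonnegative correlations, and (BY1) applies.

(ii) Write $\pi_t$ for the treatment probability. The standardized error of the control mean of outcome $k$ can be written as $-\sqrt\rho\,\xi_t+\sqrt{1-\rho}\,\zeta_{k,t}$, with independent standard normal $\xi_t$ and $\zeta_{k,t}$. In the large-batch limit, the scores have the form (1) with the common loading $\Lambda_t=\sqrt{\rho\pi_t}$. As in Lemma 1(ii), zero loadings are obtained by letting the clipping constant tend to zero.

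For small $\epsilon>0$, use $\Lambda_t=\epsilon^{T+1-t}$ up to and including the first batch $t^*$ with $\xi_{t^*}>\sqrt{2L}$, and zero afterwards. The algorithm does not observe $\xi_t$. Averaging the $K$ standardized control means, however, recovers it with error $O_p(K^{-1/2})$. The feasible rule thus agrees with this one with probability tending to one as $K\to\infty$.

Under the stated rule, the statistics are i.i.d. given $\xi$. Fix $\xi$ for which $t^*$ exists, and put $a^*=\xi_{t^*}/\Lambda_{t^*}$. As $\epsilon\to0$, we have $a^*\to\infty$ and, uniformly over $a\in[a^*,a^*+1]$,
$$am\to\xi_{t^*}^2,\qquad a^2u\to\xi_{t^*}^2,\qquad au-m\to0 .$$
With $x=a^*\sqrt T$, (4) and (5) give
$$\liminf_{\epsilon\to0}\frac{P(Z_1\ge x\mid\xi)}{\bar\Phi(x)}\ge e^{\xi_{t^*}^2/2}>\frac1\alpha .$$
As in B.1, apply Lemma 3 with $K\to\infty$, and then Fatou's lemma with $\epsilon\to0$. The resulting lower bound is the probability that $t^*$ exists, which is $1-\Phi(\sqrt{2L})^T$. ∎
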